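# The Optimal Convergence Factor of GLHSS Iterations with Parameters Independent of the Skew-Hermitian Part: A Threshold at $n=2m$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Zheng extended the generalized local Hermitian and skew-Hermitian splitting (GLHSS) iteration to generalized saddle point problems and left the optimal choice of its parameters open [J. Comput. Math. 32 (2014) 312–331]. We study the case where the parameter matrices may depend on all the data except the skew-Hermitian part $S$ of the leading block $H+S$. The convergence factor is the largest spectral radius over complex skew-Hermitian $S$ with $\rho(H^{-1}S)\le s$. The diagonal blocks have orders $n>m$, $H$ is positive definite, and the constraint block has full rank.

For a zero (2,2) block there is a sharp threshold. If $n\le 2m$, the infimum of the factor is exactly the Chebyshev factor $s/(1+\sqrt{1+s^2})$, so order $s$ steps per digit suffice. If $n>2m$, order $s^2$ steps are necessary, and we determine the constant as $s\to\infty$. The best speed-up over optimal scalar damping tends to $4$ for $2m<n\le3m$ and to $4/3$ for $3m<n\le4m$, and this limit approaches $1$ as $n/m$ grows. For a Hermitian positive definite (2,2) block and $s\ge1$, we determine the optimal rate up to absolute constants.

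*Key words:* Generalized saddle point problems, Hermitian and skew-Hermitian splitting, Optimal parameters, Lower bounds.

## 1. Introduction

We consider the block linear system

$$
\mathcal A(S)\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}b_1\\b_2\end{bmatrix},\qquad 
\mathcal A(S)=\begin{bmatrix}H+S&B^*\\-B&C\end{bmatrix}. \tag{1.1}
$$

Throughout, $H\in\mathbb C^{n\times n}$ is Hermitian positive definite, $S^*=-S$, the matrix $B\in\mathbb C^{m\times n}$ has rank $m$ with $1\le m<n$, and $C$ is either zero or Hermitian positive definite. Linearized incompressible flow is the standard source of such systems [4].

Following the Hermitian and skew-Hermitian splitting method of Bai, Golub and Ng [2], Jiang and Cao [12] introduced a local splitting for $C=0$, and Zhu [19] added a third parameter matrix. Fan and Zheng [8] treated positive definite $C$. The resulting GLHSS method has the iteration matrix

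$$
T(Q,S)=I-M^{-1}\mathcal A(S),\qquad M=\begin{bmatrix}H+Q_1&0\\Q_3-B&Q_2\end{bmatrix}, \tag{1.2}
$$

where $Q_1\succeq0$, $Q_2\succ0$ and $Q_3$ is arbitrary. The paper [8] gives sufficient conditions for convergence and ends by asking for optimal parameters.

An attraction of (1.2) is that $S$ does not occur in $M$. One factorization then serves a whole sequence of problems in which only $S$ changes. To retain this feature, we let $Q=(Q_1,Q_2,Q_3)$ depend arbitrarily on $H,B,C$ and a bound $s>0$, but not on $S$, and define

$$
\rho_Q(s)=\max\{\rho(T(Q,S)):\ S^*=-S,\ \rho(H^{-1}S)\le s\},\qquad \rho_*(s)=\inf_Q\rho_Q(s).
$$

As in [8], matrices are complex. The Hermitian dominance assumed there is not needed.

Two classical factors serve as benchmarks:

$$
\rho_0(s)=\frac{s}{\sqrt{1+s^2}},\qquad \psi(s)=\frac{s}{1+\sqrt{1+s^2}}.
$$

The first belongs to the optimally damped Richardson iteration preconditioned by $H$, and gives order $s^2$ steps per digit. The second belongs to its Chebyshev and two-step accelerations [13, 14] and to the Concus–Golub–Widlund method [6, 18], recently revisited in [11]. It gives order $s$ steps. Stationary saddle point iterations built on the Hermitian part were analyzed by Golub and Wathen [10] and by Bramble, Pasciak and Vassilev [5]; see [3] for block triangular schemes. We know of no earlier choice of $Q$ proved to give $\rho_Q(s)<\rho_0(s)$.

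Let $\theta_1\le\dots\le\theta_m$ be the eigenvalues of $(C+BH^{-1}B^*)^{-1}C$. Put

$$
\theta=\theta_{n-m}\ \text{ if } n\le2m,\qquad \theta=1\ \text{ if } n>2m .
$$

We prove the following.

- For $s\ge1$, the quantity $1/(1-\rho_*(s))$ lies between two absolute multiples of $s+\theta s^2$.
- If $C=0$ and $n\le2m$, then $\rho_*(s)=\psi(s)$ for every $s>0$.
- If $C=0$ and $n>2m$, then $s^2(1-\rho_*(s))$ tends to a constant that depends only on $\lceil n/m\rceil$. We identify this constant.

The unknowns associated with the constraints can store $m$ components of a previous iterate, while acceleration on $\operatorname{null}(B)$ calls for $n-m$ components. This is the origin of the threshold.

Our use of the Schwarz lemma comes from Tannenbaum's solution of the gain margin problem [16]. For related lower bounds on stationary methods, and their connection with robust control, see [1, 15, 17]. That argument gives $\rho_*\ge\psi$. The bounds of order $s^2$ also require the triangular structure of (1.2).

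Section 2 contains the lower bounds, and Section 3 constructs parameter matrices. Section 4 combines the two. Examples are given in Section 5 and conclusions in Section 6.

## 2. Lower Bounds for the GLHSS Iteration Methods

Put $d=n-m$. A block diagonal congruence preserves the admissible sets of $Q$ and $S$, and changes $T$ by a similarity. Diagonalize $BH^{-1}B^*$ and $C$ simultaneously, the former to $I$, and complete the rows of the resulting $BH^{-1/2}$ to a unitary matrix. We may then assume that

$$
H=I_n,\qquad B=[\,0\ \ I_m\,],\qquad C=\operatorname{diag}\Big(\frac{\theta_j}{1-\theta_j}\Big),\qquad \|S\|\le s .
$$

Write $P=I+Q_1$ and $\mathcal N=\operatorname{null}(B)=\mathbb C^d\oplus0$. We always use $z=\lambda-1$. Thus $\lambda$ is an eigenvalue of $T(Q,S)$ exactly when $\mathcal A(S)+zM$ is singular.

The function $\psi$ maps $\Omega=\mathbb C\setminus\{it:t\in\mathbb R,\ |t|\ge1\}$ conformally onto the unit disc, with inverse $2\zeta/(1-\zeta^2)$. Also,

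$$
s<\frac1{1-\psi(s)}=\frac{1+s+\sqrt{1+s^2}}2<s+1. \tag{2.1}
$$

In Lemmas 2.1–2.3 we fix $Q$ and $\rho\in(0,1)$ with $\rho_Q(s)\le\rho$. Let $G(\lambda)$ be the leading $n\times n$ block of $(\mathcal A(0)+zM)^{-1}$. It is analytic for $|\lambda|>\rho$, and

$$
G(1)=\operatorname{diag}(I_d,\theta_1,\dots,\theta_m),\qquad G(\lambda)=\lambda^{-1}P^{-1}+O(\lambda^{-2})\quad(\lambda\to\infty).
$$

Since $u^*B^*=0$ for $u\in\mathcal N$, the first block row gives

$$
u^*(I+zP)G(\lambda)=u^*\qquad(u\in\mathcal N). \tag{2.2}
$$

For a unit vector $w$, the choice $S=it\,ww^*$ shows that $1+it\,w^*G(\lambda)w\neq0$ when $-s\le t\le s$ and $|\lambda|>\rho$. Hence $s\,w^*G(\lambda)w\in\Omega$, and

$$
\varphi_w(\lambda)=\psi\big(s\,w^*G(\lambda)w\big)
$$

maps $|\lambda|>\rho$ analytically into the unit disc, with $\varphi_w(\infty)=0$.

**Lemma 2.1.** *Let $u\in\mathcal N$ be a unit vector and $p=u^*Pu$. Then*

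$$
\rho\ge\psi(s),\qquad p\ge s/2,\qquad (1-\rho^2)p\le 2\rho/\rho_0(s).
$$

*Proof.* The Schwarz lemma in the variable $\rho/\lambda$ gives $|\varphi_u(\lambda)|\le\rho/|\lambda|$. At $\lambda=1$ this is the first inequality. Letting $\lambda\to\infty$ gives $u^*P^{-1}u\le2\rho/s$. The second inequality follows because $p\,u^*P^{-1}u\ge1$.

Differentiating (2.2) gives $u^*G'(1)u=-p$. Since $\psi'(s)/(1-\psi(s)^2)=1/(2\sqrt{1+s^2})$, the Schwarz–Pick lemma yields

$$
\frac{p\rho_0(s)}2=\frac{|\varphi_u'(1)|}{1-|\varphi_u(1)|^2}\le\frac{\rho}{1-\rho^2}.\qquad\square
$$

**Lemma 2.2.** *Let $u\in\mathcal N$ be a unit vector, $p=u^*Pu$ and $v=\|Pu\|$. If $v^2\le(1+s^2)p^2$, then*

$$
1-\rho^2\le\frac2p-\frac{1+s^2}{v^2}. \tag{2.3}
$$

*In all cases $v^2>(1+s^2)p/2$.*

*Proof.* Under the stated condition we can choose $z$ with $\operatorname{Re}z=-1/p$ and $|z|^2=(1+s^2)/v^2$. The vector $r=(I+\bar zP)u$ satisfies $\operatorname{Re}u^*r=0$ and $\|r\|=s$. The unit vectors $u$ and $-ir/s$ have a real inner product. Hence $Wu=-ir/s$ for a matrix $W$ that is the identity or a Householder reflection.

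Take $S=isW$. Then $\|S\|=s$ and $u^*S=-r^*$, so $(u^*,0)$ is a left null vector of $\mathcal A(S)+zM$. Therefore $|1+z|^2\le\rho^2$, which is (2.3).

The last assertion follows from (2.3) when the condition holds, and from $p\ge1$ when it fails. $\square$

If $Q_1$ is a multiple of $H$, then $v=p$, and (2.3) gives $\rho\ge\rho_0(s)$ for all $Q_2,Q_3$. This covers six of the nine algorithms in [8].

**Lemma 2.3.** *If $\theta>0$, then $(1-\rho)\,\theta s^2\,\psi(\theta s)^2\le2+2\sqrt3$.*

*Proof.* Since $\dim\mathcal N=d$, there is a unit vector $u\in\mathcal N$ such that the coordinates of $Pu$ with indices $d+1,\dots,d+\min(d-1,m)$ vanish. Define $p,v$ as in Lemma 2.2. Let $G_{\mathcal V}$ be the compression of $G$ to $\mathcal V=\operatorname{span}\{u,Pu\}$. By the choice of $u$, we have $G_{\mathcal V}(1)\succeq\theta I$.

Put $\varepsilon=1-\rho$, $\tau=\psi(\theta s)$ and $\lambda(\zeta)=1+2\varepsilon\zeta/(1-\zeta)$. The last map sends the unit disc onto $\operatorname{Re}\lambda>\rho$. For a unit vector $w\in\mathcal V$, the number $a=\varphi_w(1)$ is real and at least $\tau$. If $|\zeta|<\tau$, the Schwarz–Pick lemma shows that $\varphi=\varphi_w(\lambda(\zeta))$ satisfies

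$$
\Big|\frac{\varphi-a}{1-a\varphi}\Big|<a .
$$

This describes the disc with diameter $(0,2a/(1+a^2))$. So $\operatorname{Re}\varphi>0$, and hence $\operatorname{Re}\,2\varphi/(1-\varphi^2)>0$. It follows that

$$
F(\zeta)=G_{\mathcal V}(\lambda(\tau\zeta))^{-1}
$$

is analytic in the unit disc and has a positive definite Hermitian part.

For every such function the kernel $(F(\zeta)+F(\zeta')^*)/(1-\zeta\overline{\zeta'})$ is positive semidefinite. This is the necessity part of the Nevanlinna–Pick theorem [7]. We apply it at the nodes $\tau$ and $0$, with the vectors $u$ and $w=Pu/v$:

$$
|u^*(F(\tau)+F(0))w|^2\le\frac{2\operatorname{Re}u^*F(\tau)u}{1-\tau^2}\cdot2w^*F(0)w .
$$

Let $x=\lambda(\tau^2)-1$. Since $1-\tau^2=2\tau/(\theta s)$, we have $x=\varepsilon\theta s\tau$. By (2.2), $u^*F(\tau)=u^*(I+xP)$ and $u^*F(0)=u^*$ on $\mathcal V$. Moreover $F(0)\preceq\theta^{-1}I$. Consequently

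$$
x^2v^2\le\Big(xv+\frac{2p}v\Big)^2\le\frac{4(1+xp)}{\theta(1-\tau^2)}=\frac{2s(1+xp)}\tau .
$$

Put $E=\varepsilon\theta s^2\tau^2=xs\tau$. Using Lemma 2.2 and $p\ge s/2$, we obtain

$$
\frac12<\frac{v^2}{ps^2}\le\frac2E\Big(1+\frac1{xp}\Big)\le\frac2E\Big(1+\frac2E\Big).
$$

Thus $E^2<4E+8$, and $E<2+2\sqrt3$. $\square$

The sharp constants for $n>2m$ are defined by

$$
f(x,y)=\sqrt{x+y}-\sqrt{xy},\qquad 
\kappa_\ell=\max_{0\le x_0\le\dots\le x_\ell\le1}\ \min_{1\le j\le\ell}f(x_{j-1},x_j). \tag{2.4}
$$

**Lemma 2.4.** *We have $\kappa_1=1$ and $\kappa_2=1/\sqrt3$. The sequence $\kappa_\ell$ is nonincreasing, exceeds $1/2$, and tends to $1/2$.*

*Proof.* On $[0,1]^2$ we have $x+y\le1+xy$, so $f\le1=f(0,1)$.

The symmetric function $f$ is convex in $\sqrt x$, and $f(x,x)\le1/2$. Hence

$$
f(x_0,x_1)\le\max\{\tfrac12,\sqrt{x_1}\},\qquad f(x_1,x_2)\le\max\{\tfrac12,\sqrt{1+x_1}-\sqrt{x_1}\}.
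$$

One of these bounds is at most $1/\sqrt3$, and the chain $(0,1/3,1)$ attains this value.

Monotonicity is clear. For $x<1/2$ we have $f(x,1/2)>1/2$, so $f(x,x')>1/2$ for some $x'\in(x,1/2)$. Repeating this step gives $\kappa_\ell>1/2$. Finally, every chain has a gap of length at most $1/\ell$, so uniform continuity gives the limit. $\square$

**Theorem 2.1.** *For every $s>0$,*

$$
\rho_*(s)\ge\psi(s),\qquad 1-\rho_*(s)\le\frac9{s+\theta s^2}.
$$

*If $n>2m$, $\ell=\lceil n/m\rceil-2$ and $s\ge4$, then*

$$
1-\rho_*(s)^2\le\frac{4\kappa_\ell^2}{1+s^2}. \tag{2.5}
$$

*Proof.* It suffices to prove the bounds for each $\rho\in(0,1)$ such that $\rho_Q(s)\le\rho$ for some $Q$. The first is in Lemma 2.1. Together with (2.1), it gives the second when $\theta s\le8$. When $\theta s>8$, we have $\psi(\theta s)^2>3/4$, and Lemma 2.3 gives

$$
1-\rho<\frac8{\theta s^2}<\frac9{s+\theta s^2}.
$$

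For (2.5), define $\kappa>0$ by $4\kappa^2=(1+s^2)(1-\rho^2)$. We may assume $\kappa>1/2$, that is, $\rho<\rho_0(s)$. Partition $P$ according to $\mathcal N\oplus\mathcal N^\perp$, and put $Y=\frac12(1-\rho^2)P_{11}$. Lemma 2.1 shows that $0\prec Y\preceq I$. Let $y_1\le\dots\le y_d$ be its eigenvalues. Since $d\ge\ell m+1$, we can set $x_j=y_{jm+1}$ for $0\le j\le\ell$.

Fix $j\ge1$. The span of the $m+1$ eigenvectors with indices $(j-1)m+1,\dots,jm+1$ contains a unit vector $u$ with $P_{21}u=0$. Put

$$
y=u^*Yu,\qquad W=\|Yu\|^2,\qquad \sigma=x_{j-1}+x_j,\qquad \pi=x_{j-1}x_j .
$$

Then $W\le y$. Also $W\le\sigma y-\pi$, because $u^*(Y-x_{j-1}I)(Y-x_jI)u\le0$.

In the notation of Lemma 2.2, $p=2y/(1-\rho^2)$ and $v^2=4W/(1-\rho^2)^2$. Since $(1+s^2)y=2\kappa^2p\ge\kappa^2s>1$, we have $W\le(1+s^2)y^2$. So (2.3) applies, and it reads $1\le1/y-\kappa^2/W$. Therefore

$$
\kappa^2\le\frac{W(1-y)}y\le\sigma+\pi-\sigma y-\frac\pi y\le(\sqrt\sigma-\sqrt\pi)^2=f(x_{j-1},x_j)^2 .
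$$

This holds for every $j$, so $\kappa\le\kappa_\ell$. $\square$

## 3. Several Algorithms

Both cases of $C$ lead to a matrix function

$$
\Phi(z)=D+zP_0+\frac{z}{1+kz}R,\qquad P_0\succeq I,\quad R\succeq0,\quad k\ge1. \tag{3.1}
$$

Let $\rho_\Phi(s)$ be the supremum of $|1+z|$ over all $z\ne-1/k$ for which $\Phi(z)+S$ is singular for some skew-Hermitian $S$ with $\|S\|\le s$. At any such $z$ there is a unit vector $x$ with

$$
\operatorname{Re}x^*\Phi(z)x=0,\qquad\|\Phi(z)x\|\le s. \tag{3.2}
$$

**Case I: $C=0$.** Here $\Phi$ has order $d$, $D=I_d$, and $R=UU^*$ with $U\in\mathbb C^{d\times m}$. Thus any $R\succeq0$ of rank at most $m$ is allowed.

**Algorithm 3.1.** For $L>0$, use (1.2) with

$$
Q_1=\begin{bmatrix}P_0-I+UU^*&LU\\LU^*&L^2I\end{bmatrix},\qquad Q_2=\frac k{L^2}I,\qquad Q_3=-k\,[\,L^{-1}U^*\ \ I\,].
$$

**Case II: $C\succ0$.** Here $\Phi$ has order $n$, $D=\operatorname{diag}(I_d,\theta_1^{-1},\dots,\theta_m^{-1})$, and $R=\operatorname{diag}(0_d,R_2)$.

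**Algorithm 3.2.** Use (1.2) with

$$
Q_1=P_0-I,\qquad Q_2=kC,\qquad Q_3=\big((1-k)I-CR_2\big)B .
$$

Both algorithms have $Q_1\succeq0$ and $Q_2\succ0$. Algorithm 3.2 also meets the structural hypotheses of [8, Theorem 2.1]: $C=\delta Q_2$ with $0<\delta<2$, and $B^*Q_2^{-1}Q_3$ is Hermitian. Algorithm 3.1 uses the freedom of an arbitrary $Q_3$.

**Lemma 3.1.** *In both cases, $\rho_*(s)\le\max\{1-1/k,\ \rho_\Phi(s)\}$.*

*Proof.* In Case II, the (2,2) block of $\mathcal A(S)+zM$ is $(1+kz)C$. Its Schur complement is

$$
I+S+zP_0+B^*\Big(C^{-1}+\frac{z}{1+kz}R_2\Big)B=\Phi(z)+S,
$$

which proves the claim.

In Case I, multiply $\mathcal A(S)+zM$ on both sides by $\operatorname{diag}(I_d,L^{-1}I_m,LI_m)$. As $L\to\infty$, the coefficients of this pencil converge, uniformly for $\|S\|\le s$, to those of

$$
\begin{bmatrix}I+S_{11}+z(P_0+R)&zU&0\\zU^*&zI&I\\-kzU^*&-(1+(k+1)z)I&kzI\end{bmatrix}.
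$$

The coefficient of $z$ has determinant $k^m\det P_0\ne0$. Hence $\rho(T(Q,S))$ converges uniformly to the largest $|\lambda|$ at which the limit is singular. Subtracting $kz$ times the second block row from the third turns the latter into $-\lambda[\,kzU^*,\ (1+kz)I,\ 0\,]$. The determinant is therefore

$$
\pm\lambda^m(1+kz)^m\det(\Phi(z)+S_{11}).\qquad\square
$$

**Lemma 3.2.** *We always have $\rho_*(s)\le\rho_0(s)$. If $C=0$ and $n\le2m$, then $\rho_*(s)\le\psi(s)$.*

*Proof.* Take $k=1$, $R=0$ and $P_0=(1+s^2)D$. Since $D\succeq I$, (3.2) gives $1+(1+s^2)z=it$ with $t\in[-s,s]$. Thus $|\lambda|=|s^2+it|/(1+s^2)\le\rho_0(s)$.

For the second claim put $\tau=\psi(s)$ and $c=1/(1-\tau^2)$, so that $s=2c\tau$. Take $k=1$, $P_0=cI_d$ and $R=c\tau^2I_d$. This $R$ is allowed because $d\le m$. Then $\Phi=c(\lambda-\tau^2/\lambda)I$, and (3.2) gives $\lambda^2-2it\lambda-\tau^2=0$ with $t\in[-\tau,\tau]$. Both roots $it\pm\sqrt{\tau^2-t^2}$ have modulus $\tau$. $\square$

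The next construction is uniform in $s$ and $C$. Its numerical constant has not been optimized.

**Lemma 3.3.** *If $C\succ0$, $n\le2m$ and $s\ge1$, then $1-\rho_*(s)\ge\eta/2$, where $\eta=10^{-4}/(s+\theta s^2)$.*

*Proof.* Put $\alpha=20s$, so that $\alpha\eta\le0.002$, and let

$$
F_q(z)=\frac{qz(1+z)}{1+qz}=z+\frac{(q-1)z}{1+qz},\qquad q=2,4 .
$$

We use Case II with $k=4$ and a block diagonal $\Phi$. On coordinate $d+j$, for $d<j\le m$, take the scalar block $\theta_j^{-1}(1+\alpha F_4)$. On the coordinates $(j,d+j)$, for $j\le d$, take

$$
\Phi_j=\begin{bmatrix}1+3\alpha z&z\sqrt{\alpha/b}\\z\sqrt{\alpha/b}&1/g\end{bmatrix},\qquad b=\theta_j\eta,\qquad g=\frac{\theta_j(1+4z)}{(1+z/\eta)(1+2z)}.
$$

Here $b\le\min\{\eta,10^{-4}s^{-2}\}$. These blocks have the form (3.1), because

$$
\frac1g=\frac1{\theta_j}+\frac z{2b}+\frac{1-4\eta}{2b}\,\frac z{1+4z},
$$

and $(3\alpha-1)(1-2b)\ge2\alpha$ ensures $P_0\succeq I$.

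Let $|\lambda|\ge1-\eta/2$. We show that (3.2) is impossible. Write

$$
\chi=\frac\eta{\eta+z},\qquad\xi=1-\chi,\qquad\omega=\frac{2z}{1+2z}.
$$

Then $|\chi|\le2$, $|\xi|\le3$, $|1+\omega|\le4$ and $\operatorname{Re}z\ge-(\eta+|z|^2)/2$. We have $g=\theta_j\chi(1+\omega)$. Define

$$
\beta=\sqrt{\alpha b}\,\xi(1+\omega),\qquad\phi=1+\alpha F_2+\alpha\eta\,\xi(1+\omega).
$$

By elimination, $r=\Phi_jx$ is equivalent to

$$
x_2=gr_2-\beta x_1,\qquad r_1=\phi x_1+\beta r_2. \tag{3.3}
$$

*Suppose $|z|\ge1/8$.* Then $|F_q|\ge|\lambda|/5\ge1/6$. Consequently $|\phi|\ge2s$, and each scalar block has modulus at least $2s$. Also $|\beta|^2\le0.288$ and $|g|\le40b$. By (3.3),

$$
\|\Phi_j^{-1}\|\le\frac{1+|\beta|^2}{|\phi|}+|g|<\frac1s .
$$

So the second condition in (3.2) fails.

*Suppose $|z|\le1/8$.* The identity

$$
\operatorname{Re}F_q=\operatorname{Re}z+(q-1)\frac{\operatorname{Re}z+q|z|^2}{|1+qz|^2}
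$$

and the bounds $1-q/8\le|1+qz|\le1+q/8$ give $\operatorname{Re}F_q\ge|z|^2/3-7\eta$. Furthermore,

$$
|\omega|\le\tfrac83|z|\le\tfrac13,\qquad |g-\theta_j\chi|=\frac{2b|\xi|}{|1+2z|}\le8b,\qquad\operatorname{Re}\chi\ge\tfrac12\big(|\chi|^2-\eta|\xi|^2\big).
$$

It follows that $|\beta|\le4\sqrt{\alpha b}$ and

$$
\operatorname{Re}\phi\ge0.97+\tfrac13\alpha|z|^2,\qquad
\operatorname{Re}g\ge\tfrac12\theta_j|\chi|^2-13b,\qquad
|\operatorname{Im}\beta|\le\sqrt{\alpha b}\,(|\chi|+8|z|).
$$

By (3.3),

$$
x^*r=\phi|x_1|^2+\bar g|r_2|^2+2i(\operatorname{Im}\beta)\bar x_1r_2 .
$$

By the arithmetic-geometric mean inequality, the last term has modulus at most

$$
\big(4\alpha\eta+\tfrac13\alpha|z|^2\big)|x_1|^2+\big(\tfrac14\theta_j|\chi|^2+192b\big)|r_2|^2 .
$$

Hence

$$
\operatorname{Re}x^*r\ge0.96|x_1|^2+\big(\tfrac14\theta_j|\chi|^2-205b\big)|r_2|^2 .
$$

The first equation in (3.3) also gives $\|x\|^2\le1.1|x_1|^2+(3\theta_j|\chi|^2+192b^2)|r_2|^2$. Since $206b\le1/(40s^2)$, we conclude that

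$$
\operatorname{Re}x^*r\ge\frac{\|x\|^2}{12}-\frac{\|r\|^2}{40s^2}.
$$

The scalar blocks satisfy this inequality too, because their real parts exceed $0.98$. Summing over all blocks contradicts (3.2). Lemma 3.1 completes the proof. $\square$

For sharp constants as $s\to\infty$, we reduce the choice of parameters to a condition that does not involve $s$.

**Lemma 3.4.** *Let $0\prec Y\prec D$, let $\Pi$ be an orthogonal projector, and let $\kappa>0$. Suppose that*

$$
\|Yu\|^2\,u^*(D-Y)u>\kappa^2u^*Yu\qquad\text{for all unit }u\in\operatorname{null}(\Pi). \tag{3.4}
$$

*Put $\varepsilon=2\kappa^2/s^2$, $\mu=\lambda_{\min}(Y)/4$, $P_0=(Y-\mu\Pi)/\varepsilon$ and $R=\mu\Pi/\varepsilon$. There is $k\ge1$, independent of $s$, such that $P_0\succeq I$ and $\rho_\Phi(s)\le1-\varepsilon$ for all large $s$.*

*Proof.* The unit vectors violating the inequality in (3.4) form a compact set on which $u^*\Pi u>0$. So we can fix $k$ such that

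$$
\|Yu\|^2\,u^*(D-Y)u>\kappa^2u^*(Y-2k\mu\Pi)u\qquad\text{for all unit }u. \tag{3.5}
$$

Clearly $P_0\succeq I$ for large $s$. Write

$$
\Phi(z)=D+\frac z\varepsilon Z,\qquad Z=Y-\frac{kz}{1+kz}\,\mu\Pi .
$$

Suppose that, along a sequence $s\to\infty$, (3.2) holds with $|\lambda|\ge1-\varepsilon$. Eventually $|1+kz|\ge1-k\varepsilon\ge1/2$. Then $|kz/(1+kz)|\le3$, and so $\|Zx\|\ge\mu$. From

$$
|z|\,\|Zx\|\le\varepsilon(s+\|D\|)
$$

we get $z=O(1/s)$. Pass to a subsequence on which $x\to u$ and $s^2|z|^2\to\tau$. The same inequality gives

$$
\tau\|Yu\|^2\le4\kappa^4. \tag{3.6}
$$

The first condition in (3.2) is

$$
0=\varepsilon\,x^*Dx+(\operatorname{Re}z)\,x^*Yx-k\mu\operatorname{Re}\Big(\frac{z^2}{1+kz}\Big)x^*\Pi x .
$$

Thus $\operatorname{Re}z=O(s^{-2})$, and $s^2z^2\to-\tau$. Multiply by $s^2$, use $\operatorname{Re}z\ge-\varepsilon-|z|^2/2$, and take the limit. This gives

$$
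0<4\kappa^2u^*(D-Y)u\le\tau\,u^*(Y-2k\mu\Pi)u .
$$

Together with (3.6), this contradicts (3.5). $\square$

The next construction was suggested by the Poncelet property of numerical ranges of compressions of codimension one [9]. Its proof is direct.

**Lemma 3.5.** *Let $1/2<\kappa<\kappa_\ell$ and $1\le N\le\ell+1$. There are a diagonal matrix $Y$ of order $N$, with $0\prec Y\prec I$, and a nonzero vector $v\in\mathbb R^N$ such that*

$$
\|Yu\|^2(1-u^*Yu)>\kappa^2u^*Yu\qquad\text{for all unit }u\perp v .
$$

*Proof.* Take $\gamma\in(\kappa,\kappa_\ell)$. By continuity there is a chain $0<x_0\le\dots\le x_\ell<1$ with $f(x_{j-1},x_j)\ge\gamma$ for all $j$. For $W\ge0$,

$$
\min_{t\in\mathbb R}\big[(1-t)^2W-\gamma^2(y-t^2)\big]=\frac{\gamma^2}{W+\gamma^2}\big[W(1-y)-\gamma^2y\big]. \tag{3.7}
$$

Put $q_j(t)=(1-t)^2x_j^2-\gamma^2(x_j-t^2)$. Since $\gamma>1/2$, we have $q_j(x_j)<0$. Hence

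$$
q_j(t)=(x_j^2+\gamma^2)(t-a_j)(t-b_j),\qquad x_j\in I_j=(a_j,b_j).
$$

We claim that the intervals $I_j$ are disjoint. Let $\sigma=x_{j-1}+x_j$, $\pi=x_{j-1}x_j$, $y=\sqrt{\pi/\sigma}\in(0,1)$ and $W=\sigma y-\pi$. Then

$$
W(1-y)=f(x_{j-1},x_j)^2y\ge\gamma^2y .
$$

In particular $W>y^2$, so $x_{j-1}<y<x_j$. Thus $(y,W)$ is a convex combination of $(x_{j-1},x_{j-1}^2)$ and $(x_j,x_j^2)$. By (3.7), the same combination of $q_{j-1}$ and $q_j$ is nonnegative on $\mathbb R$. So $I_{j-1}$ lies entirely to the left of $I_j$, which proves the claim.

Set $Y=\operatorname{diag}(x_0,\dots,x_{N-1})$ and $v_j=\big((x_j^2+\gamma^2)(b_j-a_j)\big)^{1/2}$. We show that

$$
\sum_jq_j(t)|u_j|^2\ge0\qquad(u\perp v,\ t\in\mathbb R). \tag{3.8}
$$

This is clear unless $t\in I_i$ for some $i$. In that case

$$
\sum_{j\ne i}\frac{v_j^2}{q_j(t)}=\sum_{j\ne i}\int_{I_j}\frac{d\tau}{(t-\tau)^2}\le\int_{\mathbb R\setminus I_i}\frac{d\tau}{(t-\tau)^2}=\frac{v_i^2}{|q_i(t)|}.
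$$

The Cauchy–Schwarz inequality now gives

$$
v_i^2|u_i|^2=\Big|\sum_{j\ne i}v_ju_j\Big|^2\le\frac{v_i^2}{|q_i(t)|}\sum_{j\ne i}q_j(t)|u_j|^2,
$$

which is (3.8). For a unit vector $u\perp v$, apply (3.7) with $y=u^*Yu$ and $W=\|Yu\|^2$. It yields $W(1-y)\ge\gamma^2y>\kappa^2y$. $\square$

## 4. The Optimal Convergence Factor

The following theorems hold for every fixed triple $H,B,C$ satisfying the assumptions after (1.1). When $n>2m$ we write $\ell=\lceil n/m\rceil-2$, and $\kappa_\ell$ is defined in (2.4).

**Theorem 4.1.** *For all $s\ge1$,*

$$
\frac19\,(s+\theta s^2)\le\frac1{1-\rho_*(s)}\le2\cdot10^4\,(s+\theta s^2).
$$

*Proof.* The left inequality is in Theorem 2.1. If $n>2m$, then $\theta=1$, and the right inequality follows from Lemma 3.2 and $1/(1-\rho_0(s))\le2(1+s^2)$. If $n\le2m$, it follows from Lemma 3.2 and (2.1) when $C=0$, and from Lemma 3.3 when $C\succ0$. $\square$

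**Theorem 4.2.** *Let $C=0$.*

1. *If $n\le2m$, then for every $s>0$,*
$$
\rho_*(s)=\frac s{1+\sqrt{1+s^2}}.
$$
2. *If $n>2m$, then (2.5) is asymptotically sharp:*
$$
\lim_{s\to\infty}s^2(1-\rho_*(s))=2\kappa_\ell^2 .
$$
*The limit is $2$ for $2m<n\le3m$ and $2/3$ for $3m<n\le4m$. It tends to $1/2$ as $n/m\to\infty$.*

*Proof.* Part 1 combines Theorem 2.1 and Lemma 3.2.

For part 2, (2.5) shows that the upper limit is at most $2\kappa_\ell^2$. Let $1/2<\kappa<\kappa_\ell$. Since $m<d\le(\ell+1)m$, we can write $d$ as a sum of $m$ integers between $1$ and $\ell+1$. Apply Lemma 3.5 to each of them. Let $Y$ be the direct sum of the resulting matrices, and let $\Pi$ project onto the span of the $m$ vectors $v$.

By (3.7), the inequality in (3.4), with $D=I$, says that the Hermitian matrix

$$
(1-t)^2Y^2-\kappa^2(Y-t^2I)
$$

is positive definite on $\operatorname{null}(\Pi)$ for every real $t$. This property is preserved by direct sums, so (3.4) holds. As $\operatorname{rank}\Pi=m$, Lemmas 3.4 and 3.1 give $1-\rho_*(s)\ge2\kappa^2/s^2$ for large $s$. Let $\kappa\uparrow\kappa_\ell$ and use Lemma 2.4. $\square$

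Since $s^2(1-\rho_0(s))\to1/2$, the best asymptotic speed-up over scalar damping in part 2 is exactly $4\kappa_\ell^2$.

**Theorem 4.3.** *Let $C\succ0$. As $s\to\infty$, the lower and upper limits of $s^2(1-\rho_*(s))$ lie in*

$$
\Big[\frac2\theta,\ \frac{2+2\sqrt3}\theta\Big]\quad\text{if }n\le2m,\qquad\qquad
\big[\,2\kappa_{\ell+1}^2,\ 2\kappa_\ell^2\,\big]\quad\text{if }n>2m .
$$

*Proof.* The upper ends come from Lemma 2.3 and (2.5). For the lower ends we use Lemmas 3.4 and 3.1 with $\Pi=\operatorname{diag}(0_d,I_m)$. It remains to find $Y$.

Let $n\le2m$ and $\kappa^2<a<a'<1/\theta$. On the coordinates $(j,d+j)$, for $j\le d$, let $Y$ have the block

$$
\begin{bmatrix}t&\sqrt{at}\\\sqrt{at}&a'\end{bmatrix}.
$$

On the remaining coordinates let $Y=\frac12I$. For small $t>0$ we have $0\prec Y\prec D$. Condition (3.4) reads $(t^2+at)(1-t)>\kappa^2t$, which also holds for small $t$. Let $\kappa^2\uparrow1/\theta$.

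Let $n>2m$ and $1/2<\kappa<\kappa_{\ell+1}$. Since $n\le(\ell+2)m$, the direct sum in the preceding proof can be formed in order $n$, with $\ell+1$ in place of $\ell$. An orthogonal change of basis takes the span of its $m$ vectors $v$ to $\mathcal N^\perp$. Then $0\prec Y\prec I\preceq D$, and (3.4) holds. Let $\kappa\uparrow\kappa_{\ell+1}$. $\square$

For $C\succ0$, all our constructions use Algorithm 3.2. So for $s\ge1$, the structural hypotheses of [8, Theorem 2.1] cost at most an absolute constant factor in $1-\rho_*(s)$.

## 5. Examples

**Example 5.1.** Let $n=2$, $m=1$, $H=I$, $B=[\,0\ \ 1\,]$, $C=0$ and $s=4/3$. If $Q_1$ is a multiple of $I$, then $\rho_Q(s)\ge4/5$ for all $Q_2,Q_3$. Algorithm 3.1 and Lemma 3.2 give

$$
Q_1=\begin{bmatrix}2/3&L/\sqrt3\\L/\sqrt3&L^2\end{bmatrix},\qquad Q_2=\frac1{L^2},\qquad Q_3=-\Big[\frac1{\sqrt3L}\ \ \ 1\Big].
$$

For these parameters $\rho_Q(s)\to1/2$ as $L\to\infty$, and no parameters give less than $1/2$.

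**Example 5.2.** Consider the marker-and-cell discretization of enclosed flow, with $N\ge3$ cells in each direction and the constant pressure removed. Here $C=0$.

In two dimensions $n=2N(N-1)$ and $m=N^2-1$. Thus $n\le2m$ and $\rho_*(s)=\psi(s)$. In three dimensions $n=3N^2(N-1)$ and $m=N^3-1$. Thus $2m<n\le3m$ and $1-\rho_*(s)\sim2/s^2$. In both statements the worst case is over all skew-Hermitian $S$ within the bound, not only over convection matrices.

Table 5.1 evaluates the formulas above. It is not the result of an experiment.

*Table 5.1: Asymptotic steps per decimal digit, $\ln10/\ln(1/\rho)$, for $C=0$.*

| Parameters | $s=10$ | $s=100$ |
|---|---|---|
| Scalar damping benchmark $\rho_0$ | 463 | 46054 |
| Infimum over $Q$, $n\le2m$ | 23 | 230 |
| Every $Q$, $2m<n\le3m$ | $\ge113$ | $\ge11511$ |
| Every $Q$, $3m<n\le4m$ | $\ge346$ | $\ge34539$ |

## 6. Conclusion

We have determined how far the worst-case spectral radius of the GLHSS method can be reduced by parameter matrices that do not depend on the skew-Hermitian part. For $s\ge1$, the optimal number of steps per digit has order $s+\theta s^2$. For $C=0$, the infimum is the Chebyshev factor when $n\le2m$. When $n>2m$, the asymptotic gain over scalar damping is exactly $4\kappa_\ell^2\le4$.

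The results concern the stationary iteration and not its Krylov acceleration. They do not bound transient growth or the cost of a step: the constructed matrices are generally dense in the original coordinates, and those of Algorithm 3.1 become ill-conditioned as $L$ grows. The constructions are real for real data, but the lower bounds use complex $S$. The corresponding lower bounds for real skew-symmetric $S$, and the exact constant in Theorem 4.3, are not settled here.
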